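# Finding Optimal Taxes in Large Matching Markets from Noisy Headcounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ikegami, Iwasaki, Matsushita and Okumura characterize the welfare-maximizing taxes that meet regional caps and floors in a large matching market with transfers. Computing these taxes requires the joint surplus and the distributions of unobserved tastes. We show that a policymaker who knows none of them can approximate the taxes by posting trial policies and observing noisy headcounts, even when quotas overlap. Suppose that optimal rates are at most $B$ and that doctors' choice probabilities have semi-elasticities at most $1/\sigma$, as in any mixed logit model of scale $\sigma$. Let $R=B/\sigma\ge1$. For regional quotas, $O(\sqrt{R/\varepsilon}+R\log(2/\varepsilon))$ trials, however many regions and types there are, yield a policy that is exactly optimal for quotas differing from the given ones by at most a fraction $\varepsilon$ of the doctors in total. The headcounts may contain adversarial errors within a logarithmic factor of $\varepsilon$. For small $\varepsilon$, many regions and any positive error level, no adaptive or randomized rule improves this number of trials by more than a constant factor.

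**JEL Classification Codes:** C61; C78; D47; H21.

**Keywords:** Matching with Distributional Constraints; Taxes and Subsidies; Unobserved Heterogeneity; Policy Experimentation.

## 1 Introduction

Governments often want a matching market to deliver particular numbers of matches, such as enough medical residents in every rural prefecture and not too many in the capital. Ikegami, Iwasaki, Matsushita and Okumura (2022), henceforth IIMO, show that taxes and subsidies reach such goals at the least cost in social surplus. Their Theorem 1 treats a large market with transferable utility, separable tastes, and caps and floors on disjoint regions. It identifies the optimal taxation policy with the solution of a convex program.

To write down that program, the policymaker needs the joint surplus of every pair of types and the distribution of unobserved tastes on both sides. Match data identify the surplus only after the distributions have been specified. If they are specified wrongly, the resulting taxes need not meet the quotas. This raises two questions. Can the optimal policy be found without a model of preferences? If so, how many observations of the market are needed?

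In this paper, the policymaker posts a sequence of trial policies. After each one she sees only a report of the number of matches counted by each quota. Each report may be wrong by a fraction $\delta$ of the doctor population in total. Quotas may concern arbitrary overlapping sets of type pairs, and hospitals' tastes need be neither smooth nor of full support.

Our first result, Theorem 1, gives a rule that adjusts each rate using only its own headcount. The rule needs a bound $B$ on the optimal rates and a bound $1/\sigma$ on doctors' semi-elasticities. Let $R=B/\sigma\ge1$, and suppose that each match counts toward a bounded number of quotas. After
$$O\big(\sqrt{R/\varepsilon}+R\log(2/\varepsilon)\big)$$
trials, the rule returns a policy that is exactly optimal for perturbed quotas. The total perturbation is a fraction $\varepsilon+O(\delta\log(2R/\varepsilon))$ of the doctors. Without a semi-elasticity bound we obtain no uniform rate, but the output still converges to the optimal tax of IIMO, under their assumptions, as $\varepsilon$, $\sigma$ and $\delta$ tend to zero.

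Our second result, Theorem 2, is a lower bound for all adaptive randomized rules. It holds for every $\delta>0$, in markets with sufficiently many regions that satisfy all the assumptions of IIMO. Together the two results show that the worst-case number of trials is $\Theta(\sqrt{R/\varepsilon})$ when $\varepsilon$ is small relative to $1/(R\log^2 2R)$ and $\delta>0$ is small relative to $\varepsilon/\log(R/\varepsilon)$.

**Related literature.** The market model is due to Choo and Siow (2006) and Galichon and Salanié (2022). Distributional constraints are studied by Kamada and Kojima (2015) without transfers, and by Kojima, Sun and Yu (2020) and Jalota, Ostrovsky and Pavone (2022) with transfers. Peysakhovich, Kroer and Usunier (2022) use multipliers as taxes for general linear constraints in Fisher markets. Our extension of the duality in IIMO to overlapping quotas (Proposition 1) is routine. The contribution lies in Theorems 1 and 2.

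Prices are learned from observed demand in Roth, Slivkins, Ullman and Wu (2016), Ji, Mehta and Telgarsky (2017), and Paes Leme and Wong (2020). The last of these uses cutting planes, so its number of queries grows with the number of goods. Accelerated price adjustment appears in Müller, Nesterov and Shikhman (2021) for nested logit demand and in Chen, Jiang and So (2025) for Fisher markets.

The closest bounds on total quantity error concern matrix scaling, which is a logit market with exact targets. With $R$ measuring the range of the logarithmic scaling factors, Sinkhorn's iteration takes $O(R/\varepsilon)$ steps (Dvurechensky, Gasnikov and Kroshnin, 2018). Wang (2026) gives a sharp analysis of that iteration, and Chen and Xu (2026) study an accelerated variant. The first-order method of Allen-Zhu, Li, Oliveira and Wigderson (2017, Theorem 4.12) has leading term $(R/\varepsilon)^{2/3}$ and uses exact evaluations. Their faster second-order methods use the matrix itself. We obtain the exponent $1/2$ with unknown tastes, inequality quotas and noisy observations, and we prove that it is optimal in this setting.

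Several proof ideas are borrowed. Our inner iteration adapts the linear coupling of Allen-Zhu and Orecchia (2019) and Allen-Zhu et al. (2017), including their way of paying for large gradient coordinates with descent. That gradient errors need not accumulate on a bounded domain goes back to d'Aspremont (2008). Our outer iteration is a counterpart of the accumulative regularization of Allen-Zhu (2018) and Lan, Ouyang and Zhang (2023). We replace their quadratic penalties with shrinking boxes, which yields the tolerance to headcount errors. The lower bound combines a chain construction in the tradition of Nemirovski and Yudin (1983) with a hidden random partition, as in Balkanski and Singer (2018).

## 2 Model

**Aggregate market.** There are finite sets $X$ of doctor types and $Y$ of slot types, with masses $n_x,m_y>0$. Let $N=\sum_x n_x$. A doctor of type $x$ draws tastes $(\xi_y)_{y\in Y\cup\{0\}}$ from $P_x$, and a slot of type $y$ draws $(\zeta_x)_{x\in X\cup\{0\}}$ from $Q_y$. Their match yields $\Phi_{xy}+\xi_y+\zeta_x$. Unmatched agents receive $\xi_0$ and $\zeta_0$. For $U,V\in\mathbb R^{X\times Y}$, with $U_{x0}=V_{0y}=0$, define
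$$G(U)=\sum_x n_x\,\mathbb E_{P_x}\max_{y\in Y\cup\{0\}}(U_{xy}+\xi_y),\qquad H(V)=\sum_y m_y\,\mathbb E_{Q_y}\max_{x\in X\cup\{0\}}(V_{xy}+\zeta_x).$$

**Assumption 1 (No ties for doctors).** All tastes have finite means, and $G$ is differentiable.

IIMO impose smoothness to make both $G$ and $H$ differentiable, and they require full support on both sides. We maintain only Assumption 1 unless stated otherwise.

A *matching* is a matrix $\mu\in\mathbb R_+^{X\times Y}$ with row sums at most $n_x$ and column sums at most $m_y$. It is *interior* if its entries are positive and these inequalities are strict. Its social surplus is
$$\mathcal S(\mu)=\langle\Phi,\mu\rangle-G^*(\mu)-H^*(\mu),$$
where stars denote convex conjugates. Under a tax $w\in\mathbb R^{X\times Y}$, the equilibrium matching maximizes $\mathcal S(\mu)-\langle w,\mu\rangle$, as in Proposition 1 of IIMO.

**Quotas and taxation policies.** There is a finite set $\mathcal K$ of quotas. Quota $k$ has a set $C_k\subseteq X\times Y$, a bound $b_k>0$, and a sign $s_k$, equal to $+1$ for a cap and $-1$ for a floor. The policymaker's problem is
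$$\max_\mu\ \mathcal S(\mu)\quad\text{subject to}\quad s_k\Big(b_k-\sum_{(x,y)\in C_k}\mu_{xy}\Big)\ge0\quad\forall k\in\mathcal K.\tag{P}$$
Each pair $(x,y)$ belongs to at most $\nu\ge1$ of the sets $C_k$. The regional caps and floors of IIMO have $\nu\le2$, after dropping zero floors and infinite caps.

A *policy* $p\in\mathbb R_+^{\mathcal K}$ assigns a rate to every quota. It induces the tax $w_{xy}(p)=\sum_{k:(x,y)\in C_k}s_kp_k$. Let $\mu(p)$ be the equilibrium matching, which is unique by Proposition 1 below. The *headcount* and the *slack* of quota $k$ are
$$r_k(p)=\sum_{(x,y)\in C_k}\mu_{xy}(p),\qquad g_k(p)=s_k\big(b_k-r_k(p)\big).$$

**Definition 1 (Residual).** The residual of a policy $p$ is
$$\operatorname{Res}(p)=\sum_{k:\ p_k>0\ \text{or}\ g_k(p)<0}|g_k(p)|.$$
A policy is *optimal* if its residual is zero.

The residual adds up all quota violations and all slack in quotas that carry a positive rate.

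**Information.** In each *round* the policymaker posts a policy $p$ and receives a report $\hat r$. Reports are *$\delta$-accurate* if $\|\hat r-r(p)\|_1\le\delta N$ in every round. The errors may be biased and may depend on the history. They can represent miscounting or small changes in the market between rounds. A *rule* chooses each policy from the earlier reports, possibly at random, and finally returns one policy.

The speed of our rule depends on the following bound.

**Assumption 2 (Bounded semi-elasticity).** Let $D_{xy}=\partial G/\partial U_{xy}$, and let $e_{xy}$ be a coordinate vector. There is $\sigma>0$ such that, for all $U$, $(x,y)$ and $t\ge0$,
$$D_{xy}(U+te_{xy})\le e^{t/\sigma}D_{xy}(U).$$

Logit probabilities of scale $\sigma$ satisfy this inequality, and mixing preserves it. Hence it holds whenever a doctor's taste vector is the sum of an arbitrary integrable vector and an independent vector of i.i.d. Gumbel shocks of scale $\sigma$. It does not restrict $\Phi$ or the hospitals' tastes.

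## 3 Theoretical Results

### 3.1 Preliminary Results

Define, for all real $w$ and $p$,
$$W(w)=\min_U\{G(U)+H(\Phi-w-U)\},\qquad f(p)=W(w(p))+\sum_k s_kb_kp_k.$$
For regional quotas, $f$ is the objective of the dual program of IIMO after minimizing out the utilities.

**Proposition 1.** *Suppose Assumption 1 holds.*

1. *Every tax has a unique equilibrium matching, which is continuous in the tax. The function $f$ is convex and continuously differentiable, with $\nabla f=g$.*
2. *A policy $p^*$ is optimal if and only if it minimizes $f$ on $\mathbb R_+^{\mathcal K}$. In that case $\mu^*=\mu(p^*)$ is the unique solution of (P).*
3. *An optimal policy exists if some interior matching meets the quotas. If all $P_x$ and $Q_y$ have full support, this condition is also necessary, and the tax $w^*=w(p^*)$ is unique.*
4. *Every policy $p$ is optimal for some bounds $b'\ge0$ with $\|b'-b\|_1=\operatorname{Res}(p)$. Its social surplus is at least the value of (P) minus $\|p\|_\infty\operatorname{Res}(p)$.*

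*Proof.* See Appendix A.1. ∎

Parts 2 and 3 recover Theorem 1 of IIMO. The interiority condition is needed there too. Their feasibility assumption allows a floor equal to a region's capacity, and under full support no finite subsidy fills every slot.

The next lemma bounds the curvature of $f$ by the headcounts, which the policymaker observes.

**Lemma 1.** *Fix $B>0$ and suppose Assumption 1 holds. Consider the requirement that*
$$f(p+h)\le f(p)+\langle g(p),h\rangle+\frac{2\nu}{\sigma}\sum_k r_k(p)h_k^2+\delta N\|h\|_\infty\tag{1}$$
*for all $p\in[0,2B]^{\mathcal K}$ and $\|h\|_\infty\le\sigma/(2\nu)$.*

1. *Under Assumption 2, it holds with $\delta=0$.*
2. *If every $P_x$ has full support and $\nabla G$ is locally Lipschitz, it holds with $\delta=0$ for all sufficiently small $\sigma$.*
3. *For any $\delta>0$, it holds for all sufficiently small $\sigma$.*

*Proof.* See Appendix A.2. ∎

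### 3.2 Design of Policies with Unknown Preferences

The rule takes as inputs the quotas, $N$, numbers $B\ge\sigma>0$, and an accuracy $\varepsilon\in(0,1]$. Set
$$R=\frac B\sigma,\qquad \beta=2\nu R,\qquad \eta=\frac{\varepsilon}{7\nu},\qquad J=\Big\lceil\log_2\frac\beta\eta\Big\rceil=\Big\lceil\log_2\frac{14\nu^2R}{\varepsilon}\Big\rceil.$$
To describe the rule, measure rates in units of $B$, and measure headcounts and bounds in units of $\nu N$.

**A stage.** A stage is given a box $\mathcal B\subseteq[0,2]^{\mathcal K}$ whose sides have length at most $\ell$, a starting point $a\in\mathcal B$, and numbers $\alpha>0$ and $c\ge1$. Put
$$\tau=\big(2+4\beta\ell+2\sqrt{\beta\ell/\alpha}\big)^{-1},\qquad M=\lceil2c/\tau\rceil,\qquad u^0=v^0=a.$$
For $i=0,\dots,M-1$, post
$$p^i=\tau u^i+(1-\tau)v^i,$$
and compute the reported slacks $\hat g^i_k=s_k(b_k-\hat r_k)$. Then update
$$u_k^{i+1}=\Pi_k\Big(u_k^i-\frac{\hat g^i_k}{8\beta\tau b_k}\Big),\qquad v^{i+1}=p^i+2\tau(u^{i+1}-u^i),$$
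where $\Pi_k$ is the projection onto the $k$th side of $\mathcal B$. The stage returns the average of $v^1,\dots,v^M$.

**The rule.** Write $\mathcal B(a,\rho)=\{q\ge0:\|q-a\|_\infty\le\rho\}$ and $\rho_j=2^{-j}$.

1. For $j=1,\dots,1+\lceil\log_2(1/\eta)\rceil$, run a stage on $[0,1]^{\mathcal K}$ with $\ell=1$, $\alpha=2^{1-j}$ and $c=3$. The first stage starts at $0$, and each later one starts at the previous output. Call the last output $a^0$.
2. For $j=1,\dots,J$, run a stage on $\mathcal B(a^{j-1},\rho_j)$ from $a^{j-1}$, with $\ell=2\rho_j$, $\alpha=\eta$ and $c=2j(j+2)$. Call its output $a^j$.
3. Return $\hat p$, where $\hat p_k=a_k^J$ if $a_k^J>\rho_J$, and $\hat p_k=0$ otherwise.

Step 1 nearly minimizes $f$, but a nearly minimal value is compatible with much larger quota violations. Step 2 reduces these violations by searching in smaller and smaller boxes. The effect of a report error shrinks with the box, so the errors accumulate once per stage and not once per round.

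Our main result is stated in the original units.

**Theorem 1.** *Suppose Assumption 1 holds and some optimal policy lies in $[0,B]^{\mathcal K}$. The rule posts only policies in $[0,2B]^{\mathcal K}$ and stops after*
$$O\Big(\nu\sqrt{R/\varepsilon}+\nu R\log(2\nu/\varepsilon)\Big)$$
*rounds, where the implied constant is absolute. Suppose that the reports are $\delta$-accurate, with $\delta\ge0$.*

1. *If Assumption 2 holds with the input $\sigma$, then*
$$\operatorname{Res}(\hat p)\le(\varepsilon+30J\delta)N.$$
2. *If every $P_x$ has full support and $\nabla G$ is locally Lipschitz, the same bound holds whenever $\sigma$ is below a threshold that depends on the market, the quotas and $B$, but not on $\varepsilon$ or $\delta$.*
3. *With no further assumption, $\mu(\hat p)\to\mu^*$ as $(\varepsilon,\sigma,\delta)\to0$. If all $P_x$ and $Q_y$ have full support, then also $w(\hat p)\to w^*$.*

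*Proof.* See Appendix A.3. ∎

Under part 1 or 2, total quota violations are therefore at most $(\varepsilon+30J\delta)N$. By Proposition 1, social surplus falls short of the constrained optimum by at most $2B$ times this amount.

With exact reports, the policymaker need not know $\sigma$ in part 1. One extra round reveals the residual of any policy. She can run the rule with $\sigma=B,B/2,B/4,\dots$ and stop when the residual is at most $\varepsilon N$. The bounds on the rounds grow geometrically, so their sum has the same order as the last one.

### 3.3 The Number of Rounds That Any Rule Needs

We now show that more elaborate experiments cannot do much better. Call a market *simple* if it has one doctor type of mass $1$, one slot type of mass $1$ in each of $L$ regions, $\Phi=0$, and one floor per region as its only quotas. In a simple market the headcounts are the entire matching table, and only the taste distributions are unknown.

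**Theorem 2.** *Let $R\ge1$, $0<\varepsilon\le1/16$ and $0<\delta\le1/2$. Let $T\ge0$ be an integer with*
$$T\le\max\left\{\frac12\min\Big\{\sqrt{\frac R{20\varepsilon}},\frac1{20\varepsilon}\Big\},\ \frac{R}{4\log(12R^3/\delta)}\right\}-2.$$
*Then there are a number $L$, polynomially bounded in $R$, $1/\varepsilon$ and $1/\delta$, and floors $b\in\mathbb R_{>0}^L$ with the following property. For every randomized rule that posts $T$ arbitrary vectors in $\mathbb R^L$, there are a simple market and $\delta$-accurate reports such that:*

1. *all taste distributions are smooth and have full support, Assumptions 1 and 2 hold with $\sigma=1$, and an optimal policy lies in $[0,R]^L$;*
2. *with probability greater than $1/2$, the returned policy misses the floors by more than $\varepsilon$ in total.*

*Proof.* See Appendix A.4. ∎

For the first term of the bound, the regions form a hidden chain of groups. Meeting the floors requires a subsidy that declines along the chain, and each round reveals at most two more groups. For the second term, regions differ so much in attractiveness that each round reveals little beyond the most attractive remaining tier.

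Let $T^*(R,\varepsilon,\delta)$ be the least number of rounds in which a rule can guarantee $\operatorname{Res}(\hat p)\le\varepsilon N$ with probability at least $1/2$ from $\delta$-accurate reports. The guarantee must cover caps and floors on any number of disjoint regions, and all markets that satisfy Assumptions 1 and 2 and have an optimal policy with rates at most $B=R\sigma$.

**Corollary 1.** *There is an absolute constant $c_0>0$ such that, if $R\ge1$,*
$$0<\varepsilon\le\frac{c_0}{R\log^2(2R)}\qquad\text{and}\qquad0<\delta\le\frac{c_0\varepsilon}{\log(R/\varepsilon)},$$
*then $T^*(R,\varepsilon,\delta)=\Theta\big(\sqrt{R/\varepsilon}\big)$, with absolute implied constants.*

*Proof.* Apply Theorem 1 with $\nu=2$ and accuracy $\varepsilon/2$. For small $c_0$ we have $30J\delta\le\varepsilon/2$. Since $\log t\le\sqrt t$,
$$R\log\frac1\varepsilon=R\log R+R\log\frac1{\varepsilon R}\le R\log R+\sqrt{R/\varepsilon}=O\big(\sqrt{R/\varepsilon}\big).$$
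For small $c_0$ we also have $20\varepsilon R\le1$, so Theorem 2 gives the matching lower bound. ∎

## 4 Conclusion

The optimal taxes of IIMO can be approximated without estimating the joint surplus or specifying the distribution of tastes. Given bounds on the rates and on doctors' semi-elasticities, noisy headcounts suffice, and the number of trials does not grow with the number of regions or types. At high accuracy and with small positive report errors, this number is optimal up to a constant factor.

The results concern the large-market model, and quotas may be violated during the trials. The constants are too large for the rule to be applied literally to an annual match. The lower bound uses many regions and a positive error level, and we make no optimality claim for few regions or exact reports. Outside the range of Corollary 1 our bounds need not match.

## A Omitted Proofs

### A.1 Proof of Proposition 1

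*Part 1.* By Jensen's inequality, there is a constant $C$ such that
$$G(U)\ge\sum_x n_x\max_yU_{xy}^+-C,\qquad H(V)\ge\sum_y m_y\max_xV_{xy}^+-C.\tag{2}$$
Hence the minimum defining $W(w)$ is attained, and the minimizers stay bounded when $w$ does. Let $U$ be a minimizer and put $V=\Phi-w-U$. The first-order condition says that $\mu:=\nabla G(U)$ belongs to $\partial H(V)$. The entries of $\nabla G(U)$ and of any subgradient of $H$ are masses of agents making optimal choices, so $\mu$ is a matching.

For any $\mu'$, the Fenchel–Young inequality gives
$$\mathcal S(\mu')-\langle w,\mu'\rangle=[\langle U,\mu'\rangle-G^*(\mu')]+[\langle V,\mu'\rangle-H^*(\mu')]\le W(w),\tag{3}$$
with equality exactly when $\mu'=\mu$. Thus $\mu$ is the unique equilibrium matching.

The function $W$ is convex, being a partial minimum of a jointly convex function. Moreover,
$$W(w+t)\le G(U-t)+H(V)\quad\text{for all }t\in\mathbb R^{X\times Y},\tag{4}$$
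with equality at $t=0$. Every subgradient of $W$ at $w$ therefore equals $-\mu$. A finite convex function with a unique subgradient everywhere is continuously differentiable (Rockafellar, 1970, §25). The chain rule gives $\nabla f=g$.

*Part 2.* The condition $\operatorname{Res}(p)=0$ says that $g(p)\ge0$ and $p_kg_k(p)=0$ for all $k$. This is the first-order condition for minimizing $f$ on the orthant.

For any $p\ge0$ and any $\mu'$ meeting the quotas, (3) gives
$$\mathcal S(\mu')\le f(p),\qquad \mathcal S(\mu(p))=f(p)-\langle p,g(p)\rangle.\tag{5}$$
The inequality is strict unless $\mu'=\mu(p)$. If $p$ is optimal, then $\mu(p)$ meets the quotas and attains $f(p)$, so it is the unique solution of (P).

*Part 3.* By (2), $\mathcal S$ is finite at every matching. By (3), it is bounded above. A concave program with finite value and affine constraints has a Lagrange multiplier vector if it has a feasible point in the interior of the domain of its objective (Rockafellar, 1970, Theorem 28.2). An interior matching that meets the quotas is such a point. There is then $p\ge0$ for which $f(p)$ equals the value of (P), and by (5) this $p$ minimizes $f$.

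Under full support, every option, including the outside option, is the strict best choice of a positive mass of each type. Every equilibrium matching is then interior, which proves necessity. Full support also makes $G$ and $H$ strictly convex, as shown by IIMO in the proof of their Theorem 1. Hence $\mu^*=\nabla G(U)\in\partial H(V)$ determines $U$ and $V$, and with them $w^*=\Phi-U-V$.

*Part 4.* Put $b'_k=r_k(p)$ for the indices that appear in the residual, and $b'_k=b_k$ for the others. This proves the first claim. The second follows from (5) and $\langle p,g(p)\rangle\le\|p\|_\infty\operatorname{Res}(p)$. ∎

### A.2 Proof of Lemma 1

For parts 1 and 2, fix $p\in[0,2B]^{\mathcal K}$, and let $U$ be a minimizer in the definition of $W(w(p))$. Write $j$ for a pair $(x,y)$. It suffices to show that
$$G(U+t)\le G(U)+\sum_jD_j(U)\Big(t_j+\frac2\sigma t_j^2\Big)\quad\text{whenever }\|t\|_\infty\le\sigma/2.\tag{6}$$
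Indeed, $\|w(h)\|_\infty\le\nu\|h\|_\infty$, and $w_j(h)^2\le\nu\sum_{k:j\in C_k}h_k^2$ by the Cauchy–Schwarz inequality. Since $D_j(U)=\mu_j(p)$, inequality (4) at $w(h)$ and inequality (6) at $-w(h)$ give (1) with $\delta=0$.

*Part 1.* Assumption 2 also gives $D_j(U-\theta e_j)\ge e^{-\theta/\sigma}D_j(U)$ for $\theta\ge0$. Integrating, we obtain for every real $\theta$
$$G(U+\theta e_j)-G(U)\le\sigma D_j(U)(e^{\theta/\sigma}-1).$$
The maximum of the coordinates of a vector is a submodular function, so $G$ is submodular. If all coordinates of $t$ have the same sign, it follows that
$$G(U+t)-G(U)\le\sum_j\big[G(U+t_je_j)-G(U)\big].$$
For general $t=t^+-t^-$, convexity then gives
$$G(U+t)\le\tfrac12G(U+2t^+)+\tfrac12G(U-2t^-)\le G(U)+\frac\sigma2\sum_jD_j(U)(e^{2t_j/\sigma}-1).$$
Now (6) follows from $e^\theta-1\le\theta+\theta^2$ for $|\theta|\le1$.

*Part 2.* By (2), the relevant $U$ lie in a compact set. On this set every $D_j$ is at least some $d>0$. On the set of points within sup-distance $1$ of it, $\nabla G$ has some Euclidean Lipschitz constant $\Lambda>0$. For $\|t\|_\infty\le1$, the remainder in the first-order expansion of $G$ is then at most
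$$\frac\Lambda2\sum_jt_j^2\le\frac\Lambda{2d}\sum_jD_j(U)t_j^2.$$
Thus (6) holds for $\sigma\le\min\{2,4d/\Lambda\}$.

*Part 3.* The gradient $g$ is uniformly continuous on compact sets. For small $\sigma$ we therefore have $\|g(p+h)-g(p)\|_1\le\delta N$ throughout the stated range. Integrating along $h$ gives (1). ∎

### A.3 Proof of Theorem 1

Assume that (1) holds and that the reports are accurate, both with the same $\delta$. We use the units of the rule and measure $f$ in units of $\nu NB$. Put $\bar\delta=\delta/\nu$. In these units $\sum_kr_k\le1$, every report satisfies $\|\hat g-g\|_1\le\bar\delta$, and some optimal $p^*$ lies in $[0,1]^{\mathcal K}$. Inequality (1) becomes
$$f(p+h)\le f(p)+\langle g(p),h\rangle+\beta\sum_kr_k(p)h_k^2+\bar\delta\|h\|_\infty\tag{7}$$
for $p\in[0,2]^{\mathcal K}$ and $\|h\|_\infty\le1/\beta$. Write $\|h\|_b^2=\sum_kb_kh_k^2$.

**Lemma A.1.** *All iterates of a stage lie in $\mathcal B$. Let $E(p)=f(p)-\min_{\mathcal B}f$. The output $a'$ of the stage satisfies*
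$$E(a')\le\frac{E(a)+\alpha\ell}{c}+6\bar\delta\ell.$$

*Proof.* *The iterates stay in the box.* Each $u^i$ lies in $\mathcal B$ by construction. Define $o^0=a$ and $o^{i+1}=\tau u^i+(1-\tau)o^i$, so that $o^i\in\mathcal B$. By induction,
$$v^i=2\tau u^i+(1-2\tau)o^i,\qquad p^i=2\tau u^i+(1-2\tau)o^{i+1}.$$
Since $\tau\le1/2$, both points lie in $\mathcal B$.

*One round.* Fix $i$ and write $h=u^{i+1}-u^i$, $g=g(p^i)$, $r=r(p^i)$ and $\hat g=\hat g^i$. Then $|h_k|\le\ell$ and $\hat g_kh_k\le0$ for all $k$. Since $r_k\le b_k+|\hat g_k|+|\hat g_k-g_k|$,
$$\sum_kr_kh_k^2\le\|h\|_b^2+\ell\big(-\langle\hat g,h\rangle+\bar\delta\ell\big).$$
The expression in parentheses is nonnegative. We have $4\beta\tau\ell\le1$, so (7) applies to the step $2\tau h$ and yields
$$\begin{aligned}
f(v^{i+1})&\le f(p^i)+2\tau\langle\hat g,h\rangle+4\beta\tau^2\sum_kr_kh_k^2+4\tau\bar\delta\ell\\
&\le f(p^i)+\tau\big[\langle\hat g,h\rangle+4\beta\tau\|h\|_b^2\big]+5\tau\bar\delta\ell.
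\end{aligned}$$

Let $q$ minimize $f$ on $\mathcal B$. The point $u^{i+1}$ minimizes the quadratic $\langle\hat g,u-u^i\rangle+4\beta\tau\|u-u^i\|_b^2$ over $u\in\mathcal B$. The value of this quadratic at $q$ therefore exceeds its minimum by at least $4\beta\tau\|q-u^{i+1}\|_b^2$. Hence the square bracket is at most
$$\langle g,q-u^i\rangle+\bar\delta\ell+4\beta\tau\big(\|q-u^i\|_b^2-\|q-u^{i+1}\|_b^2\big).$$
Next, $\tau(q-u^i)=\tau(q-p^i)+(1-\tau)(v^i-p^i)$, so convexity gives
$$f(p^i)+\tau\langle g,q-u^i\rangle\le\tau f(q)+(1-\tau)f(v^i).$$
Combining these bounds,
$$E(v^{i+1})\le(1-\tau)E(v^i)+4\beta\tau^2\big(\|q-u^i\|_b^2-\|q-u^{i+1}\|_b^2\big)+6\tau\bar\delta\ell.$$

*Summation.* Sum over $i$, and use $E\ge0$ on $\mathcal B$ and the convexity of $E$. This gives
$$E(a')\le\frac{E(a)+4\beta\tau^2\|q-a\|_b^2}{\tau M}+6\bar\delta\ell.\tag{8}$$

It remains to bound $\|q-a\|_b$, although the caps may have an arbitrarily large sum. Because $q$ minimizes $f$ on a product of intervals, $g_k(q)(a_k-q_k)\ge0$ for each $k$. Also $b_k\le r_k(q)+|g_k(q)|$. Hence
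$$\|q-a\|_b^2\le\ell^2+\ell\langle g(q),a-q\rangle\le\ell^2+\ell E(a).$$
The choice of $\tau$ ensures $4\beta\tau^2\ell^2\le\alpha\ell$ and $4\beta\tau^2\ell\le1$. The numerator in (8) is thus at most $2E(a)+\alpha\ell$, and $\tau M\ge2c$. ∎

Define $\Delta(a,\rho)=f(a)-\min_{\mathcal B(a,\rho)}f$, the largest decrease in $f$ available within distance $\rho$ of $a$.

**Lemma A.2.** *If $a\ge0$, $a'\in\mathcal B(a,\rho)$ and $f(a')\le\min_{\mathcal B(a,\rho)}f+\theta$, then*
$$\Delta(a',\rho)\le\tfrac12\Delta(a,2\rho)+\theta.$$

*Proof.* Let $q$ minimize $f$ on $\mathcal B(a,2\rho)$. The midpoint of $a$ and $q$ lies in $\mathcal B(a,\rho)$, so $f(a')\le\frac12f(a)+\frac12f(q)+\theta$. Since $\mathcal B(a',\rho)\subseteq\mathcal B(a,2\rho)$, we also have $\Delta(a',\rho)\le f(a')-f(q)$. Combine the two inequalities. ∎

We now follow the three steps of the rule. All its boxes lie in $[0,2]^{\mathcal K}$, because $\sum_{j\ge1}\rho_j=1$.

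*Step 1.* If $p_k^*>0$, then $b_k=r_k(p^*)$. Therefore
$$f(0)-f(p^*)\le-\langle g(0),p^*\rangle\le\sum_k|r_k(p^*)-r_k(0)|\le2.$$
By induction and Lemma A.1, the excess of $f$ over $f(p^*)$ after stage $j$ is at most
$$\tfrac13\big(2^{2-j}+9\bar\delta+2^{1-j}\big)+6\bar\delta=2^{1-j}+9\bar\delta.$$
In particular,
$$f(a^0)-f(p^*)\le\eta+9\bar\delta.\tag{9}$$

*Step 2.* Let $\omega_j=\Delta(a^j,\rho_j)/\rho_j$. Since $p^*$ minimizes $f$ on the whole orthant, (9) gives $\omega_0\le\eta+9\bar\delta$. Stage $j$ starts with
$$E(a^{j-1})=\Delta(a^{j-1},\rho_j)\le\Delta(a^{j-1},2\rho_j)=2\rho_j\omega_{j-1}.$$
Lemmas A.1 and A.2 give
$$\omega_j+\eta\le\Big(1+\frac1{j(j+2)}\Big)(\omega_{j-1}+\eta)+12\bar\delta.$$
The product of the factors in large parentheses over $j=1,\dots,J$ is $2(J+1)/(J+2)<2$. Hence
$$\omega_J\le3\eta+(18+24J)\bar\delta.\tag{10}$$

*Step 3.* Write $a=a^J$, $\rho=\rho_J$ and $g=g(\hat p)$. Note that $\beta\rho\le\eta$. Define $q\in\mathcal B(a,\rho)$ by
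$$q_k=\begin{cases}a_k+\rho&\text{if }g_k<0,\\ a_k-\rho&\text{if }g_k>0\text{ and }\hat p_k>0,\\ a_k&\text{otherwise.}\end{cases}$$
Then $\langle g,a-q\rangle=\rho\operatorname{Res}(\hat p)$ and $\|q-\hat p\|_\infty\le2\rho\le1/\beta$. By convexity and (7),
$$f(a)\ge f(\hat p)+\langle g,a-\hat p\rangle,\qquad f(q)\le f(\hat p)+\langle g,q-\hat p\rangle+4\beta\rho^2+2\bar\delta\rho.$$
Subtract, and use $f(a)-f(q)\le\rho\omega_J$, (10) and $J\ge4$. We obtain
$$\operatorname{Res}(\hat p)\le\omega_J+4\eta+2\bar\delta\le7\eta+30J\bar\delta.$$
In the original units this is $(\varepsilon+30J\delta)N$. Parts 1 and 2 of the theorem now follow from the corresponding parts of Lemma 1.

*Number of rounds.* A stage takes $O\big(c(1+\beta\ell+\sqrt{\beta\ell/\alpha})\big)$ rounds. Step 1 therefore takes $O\big(\beta\log(1/\eta)+\sqrt{\beta/\eta}\big)$ rounds. In Step 2 we have $\beta\ell/\alpha=2^{1-j}\beta/\eta\ge1$ for $j\le J$, so its total is of order at most
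$$\sum_{j\ge1}j^2\big(2^{-j}\beta+2^{-j/2}\sqrt{\beta/\eta}\big)=O\big(\beta+\sqrt{\beta/\eta}\big).$$
Substituting for $\beta$ and $\eta$ gives the stated bound.

*Part 3.* Consider any sequence along which $(\varepsilon,\sigma,\delta)\to0$. By Lemma 1(3), we may enlarge $\delta$ so that (1) eventually holds while $\delta$ still tends to zero. Lemma A.1 gives
$$f(a^j)\le f(a^{j-1})+2\rho_j(\eta+6\bar\delta).$$
Together with (9), this yields $f(a^J)-f(p^*)\le3\eta+21\bar\delta\to0$. Also $\|\hat p-a^J\|_\infty\le\rho_J\to0$. The outputs are bounded, and every limit point minimizes $f$ on the orthant. Proposition 1 gives both convergence claims. ∎

### A.4 Proof of Theorem 2

In a simple market, $p_z$ is the subsidy in region $z$. We first work with idealized headcount functions of the form
$$q_z(p)=\sum_c\pi_c\frac{A_{cz}e^{p_z}}{\sum_{z'}A_{cz'}e^{p_{z'}}}.\tag{11}$$
Here $\pi$ is a probability distribution on finitely many classes $c$, and each vector $A_c$ is nonnegative and nonzero. Call $q$ *admissible* for floors $b$ if some $p^\circ\in[0,R]^L$ satisfies $q_z(p^\circ)>b_z$ for all $z$. The *shortfall* of $p$ under $q$ is $\sum_z(b_z-q_z(p))^+$.

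**Lemma A.3.** *Let $q$ be admissible. There are simple markets, indexed by $\gamma>0$, whose headcount functions $r^\gamma$ converge to $q$ uniformly on bounded sets as $\gamma\to0$. For small $\gamma$ they satisfy part 1 of Theorem 2.*

*Proof.* A doctor draws an unobserved class $c$ from $\pi$. Her tastes are $\log(A_{cz}+\gamma)$ for region $z$ and $\log\gamma$ for the outside option, plus independent mean-zero Gumbel shocks of scale $1$. Slots have independent mean-zero Gumbel tastes of scale $\gamma$. These distributions are smooth, have full support, and satisfy Assumptions 1 and 2 with $\sigma=1$. We have
$$G(U)=\sum_c\pi_c\log\Big(\gamma+\sum_z(A_{cz}+\gamma)e^{U_z}\Big),\qquad H(V)=\gamma\sum_z\log(1+e^{V_z/\gamma}).$$
The headcount function is $r^\gamma=\nabla\Psi_\gamma$, where $\Psi_\gamma(p)=\min_U\{G(U)+H(p-U)\}$.

Since $G(p)\le G(U)+\sum_z(p_z-U_z)^+\le G(U)+H(p-U)$ for every $U$, and since we may take $U=p$,
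$$G(p)\le\Psi_\gamma(p)\le G(p)+\gamma L\log2.$$
Thus $\Psi_\gamma$ converges pointwise to $\sum_c\pi_c\log\sum_zA_{cz}e^{p_z}$, whose gradient is $q$. When differentiable convex functions converge pointwise to a differentiable convex function, their gradients converge uniformly on compact sets (Rockafellar, 1970, Theorem 25.7). This proves the convergence claim.

The function $G(U)+H(p-U)$ is submodular in $(p,U)$, because $G$ is submodular and $H$ is a sum of convex functions of one variable. Partial minimization preserves submodularity (Topkis, 1978). Hence $r_z^\gamma$ is nonincreasing in $p_{z'}$ for $z'\ne z$.

Take $\gamma$ so small that $r_z^\gamma(p^\circ)>b_z$ for all $z$. Let $p$ minimize $f(p)=\Psi_\gamma(p)-\langle b,p\rangle$ subject to $0\le p\le p^\circ$. If $p_z<p_z^\circ$, then $g_z(p)\ge0$, with equality when $p_z>0$. If $p_z=p_z^\circ$, then $r_z^\gamma(p)\ge r_z^\gamma(p^\circ)>b_z$, so $g_z(p)>0$ and minimality forces $p_z=0$. Therefore $\operatorname{Res}(p)=0$. ∎

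A *script* specifies each report as a function of $q$ and the policies posted so far.

**Lemma A.4.** *Fix floors and a rule with $T$ rounds. Let $q$ be drawn from a finite family of admissible functions, and run the rule against a script. Suppose that, with probability at least $3/4$, every report is within $\ell_1$-distance $\delta/2$ of the value of $q$ at the posted policy, and the returned policy has shortfall at least $2\varepsilon$ under $q$. Then the conclusion of Theorem 2 holds for this rule.*

*Proof.* Choose a bounded set that contains all posted and returned policies of the scripted run with probability at least $7/8$. Then choose $\gamma$ so small that, for every member of the family, part 1 of Theorem 2 holds and $\|r^\gamma-q\|_1<\min\{\delta/2,\varepsilon\}$ on this set.

In the corresponding market, issue the scripted report whenever it is $\delta$-accurate, and issue the true headcounts otherwise. With probability at least $5/8$, the run coincides with the scripted one and the true shortfall exceeds $\varepsilon$. This probability is an average over the family, so it is at least $5/8$ for some member. ∎

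It remains to construct a family for each term in the maximum in Theorem 2. We condition on the rule's randomization, and we treat the returned policy as the policy of round $T+1$.

**First family: a hidden chain.** Suppose $T$ is at most the first term minus $2$. Put
$$K=\Big\lfloor\min\Big\{\sqrt{\frac R{20\varepsilon}},\frac1{20\varepsilon}\Big\}\Big\rfloor,\qquad d=20\varepsilon K,\qquad\theta=\frac{\min\{\delta,\varepsilon\}}4.$$
Then $K\ge2T+4$, $d\le1$ and $Kd\le R$. Choose an integer $M=O(\theta^{-2}\log(K/\theta))$ with
$$2(K+1)^3Me^{-2M\theta^2}\le1/4.$$

There are $L=(K+1)M$ regions, divided into groups $Z_0,\dots,Z_K$ of size $M$. The groups $Z_0$ and $Z_K$ are fixed. The other groups form a uniformly random ordered partition of the remaining regions. For each $k<K$ and each pair in $Z_k\times Z_{k+1}$, there is a class of mass $1/(KM^2)$ whose vector $A_c$ is the indicator of that pair.

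Let $\lambda(t)=1/(1+e^{-t})$. Given $p$ and a set $Z$ of regions, write
$$\lambda_Z(z)=\frac1{|Z|}\sum_{z'\in Z}\lambda(p_z-p_{z'}).$$
For $z\in Z_k$, formula (11) reads
$$q_z(p)=\frac1{KM}\sum_{j\in\{k-1,k+1\}\cap\{0,\dots,K\}}\lambda_{Z_j}(z).\tag{12}$$

Let $p_z^\circ=d(K-k)$ on $Z_k$. Then $KMq_z(p^\circ)$ equals $\lambda(d)$ on $Z_0$, $\lambda(-d)$ on $Z_K$, and $1$ elsewhere. The floors $b=(1-\varepsilon)q(p^\circ)$ therefore do not depend on the random partition, and every $q$ in the family is admissible.

*The script.* Let $O_t=Z_t\cup\dots\cup Z_{K-t}$. In round $t$, report (12) with $\lambda_{Z_j}$ replaced by $\lambda_{O_t}$ whenever $t\le j\le K-t$. For every $z\in O_{t+1}$, the report is $2\lambda_{O_t}(z)/(KM)$, whichever group contains $z$. The report of round $t$ is thus determined by the posted policy and the groups $Z_j$ with $j\le t$ or $j\ge K-t$.

By induction, the policy of round $t$ is determined by the groups with $j<t$ or $j>K-t$. Conditional on these groups, each remaining $Z_j$ is a uniformly random $M$-element subset of $O_t$.

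*Accuracy.* The mean of $M$ draws without replacement from a population of numbers in $[0,1]$ differs from the population mean by more than $\theta$ with probability at most $2e^{-2M\theta^2}$ (Hoeffding, 1963). By a union bound, with probability at least $3/4$,
$$|\lambda_{Z_j}(z)-\lambda_{O_t}(z)|\le\theta\tag{13}$$
in every round $t\le T+1$, for all $t\le j\le K-t$ and all regions $z$. The sums in (12) contain $2KM$ terms altogether. On the event (13), each report therefore has error at most $2\theta\le\delta/2$.

*Shortfall.* Consider the returned policy on the event (13). Put $k=T+1$ and $O=O_k$, which contains both $Z_k$ and $Z_{k+1}$. Using (13) twice and the identity $\lambda(t)+\lambda(-t)=1$,
$$\begin{aligned}
\frac1M\sum_{z\in Z_k}\lambda_{Z_{k+1}}(z)&\le\frac1M\sum_{z\in Z_k}\lambda_O(z)+\theta=1-\frac1{|O|}\sum_{z\in O}\lambda_{Z_k}(z)+\theta\\
&\le1-\frac1{|O|}\sum_{z\in O}\lambda_O(z)+2\theta=\frac12+2\theta.
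\end{aligned}$$
The total of $q$ on $Z_0\cup\dots\cup Z_k$ is thus at most $(k+\frac12+2\theta)/K$. The floors on these regions total at least $(k+\lambda(d))/K-\varepsilon$. Concavity of $\lambda$ on $[0,1]$ gives $\lambda(d)-\frac12\ge d/5=4\varepsilon K$. The shortfall is therefore at least $3\varepsilon-2\theta\ge2\varepsilon$, and Lemma A.4 applies.

**Second family: hidden tiers.** Suppose $T$ is at most the second term minus $2$. Put
$$K=4(T+1),\qquad L=3K^3,\qquad\Gamma=\log(4L/\delta).$$
Then $K\le R/\log(12R^3/\delta)\le R$, and so $K\Gamma\le R$.

Give the regions independent labels $k_z$, uniform on $\{1,\dots,K\}$. Use a single class with $A_z=e^{-\Gamma k_z}$, and set the floors at $b_z=1/(2L)$. The policy $p_z^\circ=\Gamma k_z$ gives $q_z=1/L$, so every $q$ in the family is admissible.

*The script.* Initially all labels are hidden. In round $t$, first *inspect* and disclose the labels of the $K^2$ hidden regions with the highest subsidies, breaking ties by index. If fewer regions are hidden, inspect all of them. Next disclose every region with label $t$. Report $q(p)$ restricted to the disclosed regions and renormalized to total one.

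This report depends only on the policy and the disclosed labels. Hence, conditional on the history at the start of round $t$, the hidden labels are independent and uniform on $\{t,\dots,K\}$.

*A likely event.* By Hoeffding's inequality, at least $2L/3$ labels exceed $K/4=T+1$, except with probability $e^{-L/72}\le1/8$. At most $K^3/4=L/12$ regions are ever inspected. In this case at least $L/2\ge K^2$ regions remain hidden through the end of round $T+1$.

The probability that round $t$ inspects $K^2$ regions and finds no label $t$ is at most $(1-1/K)^{K^2}\le e^{-K}$. Summed over all rounds, this is at most $Ke^{-K}/4\le1/8$. With probability at least $3/4$, therefore, at least $L/2$ regions stay hidden, and every round $t$ inspects some region $z_t$ with label $t$.

*Accuracy and shortfall.* On this event, a region $z$ that is still hidden after round $t$ has $k_z\ge t+1$ and $p_z\le p_{z_t}$. Hence $q_z(p)\le e^{-\Gamma}$, and the hidden regions receive at most $Le^{-\Gamma}=\delta/4$ in total. The error of the report is twice their total, so it is at most $\delta/2$.

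In round $T+1$, the floors of the hidden regions total at least $1/4$. The shortfall is therefore at least $1/4-\delta/4\ge1/8\ge2\varepsilon$. Lemma A.4 applies again, which completes the proof. ∎
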